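\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myconstruction}{Construction}
\newtheorem{mymechanism}{Mechanism}
\newcommand{\myqed}{\hfill\mbox{$\Box$}}
\newcommand{\like}{\textsc{Like}}
\newcommand{\blike}{\textsc{Balanced Like}}
\newcommand{\tlike}{\textsc{Taxed Like}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ty}{\tilde y}

\begin{document}

\title{Strategy-Proofness and Subpolynomial Envy \\ in Online Fair Division with 0/1 Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \like\ mechanism for online fair division is strategy-proof, but it can give every item to one agent. With 0/1 utilities, \blike\ limits envy to one item, but it can be manipulated. We give a randomized online mechanism for 0/1 utilities that comes close to having both virtues. It allocates every item that receives a bid to a bidder. It is exactly strategy-proof, in the usual sense of expected utility and bids that do not depend on its coin tosses, and it is envy-free ex ante. In \emph{every} run, the envy among $n$ sincere agents after $m$ items is $O(n^{\epsilon}\,\mathrm{polylog}\,m)$ for every fixed $\epsilon>0$. In particular, it is $n^{o(1)}$ whenever $\log m=n^{o(1)}$. Correlating the coins of \like\ cannot achieve this: any mechanism with its probabilities has expected maximum envy $\Omega(\sqrt n)$ on an instance with at most $n^2$ items.
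\end{abstract}

\section{Introduction}\label{sec:intro}

A food bank has to pass on each donation before it knows what the next one will be. It would like the charities to say honestly which items they can use. It would also like to promise that no charity ends up much worse off than another, however the coins fall.

Aleksandrov et al. analysed one mechanism for each of these aims \cite{foodbank}. \like\ draws the winner of an item uniformly from the bidders. It is strategy-proof, but its envy ex post can equal the number of items. \blike\ draws the winner from those bidders who hold the fewest items. With 0/1 utilities, its envy is at most one, but it can be manipulated once there are three agents.

Aleksandrov and Walsh responded by showing that it is computationally hard to evaluate a manipulation of \blike\ \cite{expected}. Their survey presents this as a trade-off between fairness and the ease of strategic action \cite{survey}. Worst-case hardness, however, leaves the incentive to lie in place. We therefore ask how fair an online mechanism can be if no manipulation is profitable at all.

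The obvious approach keeps the probabilities of \like, and with them its incentives, and correlates the coin tosses. With general utilities, envy-freeness ex ante leaves a non-wasteful mechanism no other probabilities \cite{expected,additive}. We show that this approach cannot push the envy below order $\sqrt n$. The difficulty is an agent who likes only part of what another agent likes. \like\ leaves the first agent exactly indifferent between their bundles in expectation, so any rounding error becomes envy. Such an agent needs a strict advantage. But this rewards agents for bidding on less, and the reward must never be worth lying for.

\emph{Our contributions:} We give a mechanism for 0/1 utilities, \tlike, that resolves this tension. It is non-wasteful, exactly strategy-proof and exactly envy-free ex ante. It does not need to know the number of items. With $\Lambda=\log_2(2nm)$, the envy among sincere agents in every run is at most
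\[
\Lambda^4\cdot 2^{O(\sqrt{\log n\,\log\Lambda})}.
\]
This is $n^{o(1)}$ for up to $2^{n^{o(1)}}$ items. To our knowledge, no non-wasteful strategy-proof online mechanism was known to achieve subpolynomial envy, even with high probability and polynomially many items. As in \cite{foodbank,expected}, a manipulator may know the ordering and all other bids, but fixes their bids before the coins are tossed. The result is asymptotic and its constants are large. We do not reach the envy of one item that \blike\ guarantees.

\section{Preliminaries}\label{sec:prelim}

{\bf Allocation instance:} There are agents $1,\ldots,n$, with $n\ge2$, and items $1,\ldots,m$. Item $t$ arrives at moment $t$. Agent $i$ \emph{likes} a set $L_i$ of items and has utility $|L_i\cap A|$ for a bundle $A$. They \emph{bid} for a set $B_i$, and are \emph{sincere} if $B_i=L_i$. Let $S_t$ be the set of bidders for item $t$. The \emph{weight} of the item is $w_t=1/|S_t|$, or $0$ if $S_t$ is empty.

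{\bf Online setting:} A mechanism allocates item $t$ knowing only $n$, the sets $S_1,\ldots,S_t$ and its own coin tosses. It is \emph{non-wasteful} if the item goes to a member of $S_t$ whenever there is one. Items without bidders are discarded, but still count as moments. We write $P_i(t)$ for the probability that agent $i$ receives item $t$. With \like, $P_i(t)=w_t$ for each $i\in S_t$.

{\bf Strategy-proofness:} A mechanism is \emph{strategy-proof} if, for every $m$, agent $i$, set $L_i$ and bids of the other agents, the expected utility $\sum_{t\in L_i}P_i(t)$ is maximized by $B_i=L_i$. An agent may both hide items they like and bid for items they do not like.

{\bf Envy:} Given bundles $A_1,\ldots,A_n$, the \emph{envy} of $i$ for $j$ is $|B_i\cap A_j|-|B_i\cap A_i|$. For a sincere agent, this is their true envy. A mechanism is \emph{envy-free ex ante} if its expectation is never positive. With \blike, envy never exceeds one \cite{foodbank}: when $j$ last won an item in $B_i$, they held no more items than $i$.

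{\bf Probability and geometry:} We use two known results. The first is Freedman's inequality \cite{freedman}. Let $Z$ be a sum of martingale differences, each at most $R$ in absolute value, whose conditional variances always sum to at most $v$. Then, for $\ell>0$,
\begin{equation}\label{eq:freedman}
\Pr\big[\,|Z|>\sqrt{2v\ell}+2R\ell/3\,\big]\le 2e^{-\ell}.
\end{equation}
The second is a Kashin-type theorem \cite{litvak}. There is a constant $c_0>0$ such that, for all large $k$, some $2k\times k$ matrix $\Gamma$ with entries $\pm1$ satisfies
\begin{equation}\label{eq:kashin}
\|\Gamma v\|_1\ge c_0k\|v\|_2\quad\text{for all }v\in\mathbb{R}^k.
\end{equation}

Section~\ref{sec:barrier} gives the lower bound for the probabilities of \like. Section~\ref{sec:mech} defines the new mechanism. We analyse its outcomes in Section~\ref{sec:outcomes} and its incentives in Section~\ref{sec:manip}.

\section{Items Allocated with the Probabilities of \like}\label{sec:barrier}

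We begin by showing that the probabilities have to change. This holds even for a mechanism that sees all items in advance.

\begin{myconstruction}\label{con:one}\em
Let $\Gamma$ satisfy (\ref{eq:kashin}). The instance has:
\begin{itemize}
\item {\bf Agents:} $2k$ \emph{broad} agents, and two \emph{narrow} agents $\ell^+$ and $\ell^-$ for each row $\ell$ of $\Gamma$ (so $n=6k$),
\item {\bf Items:} $k$ items of type $a$ for each column $a$ of $\Gamma$ (so $m=k^2$), and
\item {\bf Utilities:} broad agents like every item, $\ell^+$ likes type $a$ iff $\Gamma_{\ell a}=1$, and $\ell^-$ likes type $a$ iff $\Gamma_{\ell a}=-1$.
\end{itemize}
\end{myconstruction}

\begin{mytheorem}\label{thm:barrier}
With sincere bids in Construction~\ref{con:one}, any mechanism with the probabilities of \like\ has expected maximum envy $\Omega(\sqrt n)$.
\end{mytheorem}

\begin{proof}
Let $C$ be the expected maximum envy, where we include pairs $i=j$. The envy of a narrow agent $i$ for a broad agent has mean zero, so its expected absolute value is at most $2C$. Hence, for broad agents $j$ and $j'$,
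\[
\EE\,\big||L_i\cap A_j|-|L_i\cap A_{j'}|\big|\le4C.
\]
Let $x_j\in\mathbb{Z}^k$ count the items of each type in $A_j$. Summing over the $4k$ narrow agents gives $\EE\|\Gamma(x_j-x_{j'})\|_1\le16kC$.

Now draw $j$ and $j'$ independently and uniformly from the broad agents. Each item has $4k$ bidders, so $\EE x_{ja}=1/4$. In every allocation, at least half of the broad agents have no item of type $a$. Thus $\EE|x_{ja}-x_{j'a}|\ge1/8$, and so $\EE\|x_j-x_{j'}\|_2\ge\sqrt k/8$. By (\ref{eq:kashin}), $C\ge c_0\sqrt k/128$. \myqed
\end{proof}

\section{The \tlike\ Mechanism}\label{sec:mech}

The mechanism mixes two rules to obtain target probabilities, which depend on the bids alone. It then tracks these targets with correlated coins. If tracking fails, it falls back on \blike.

{\bf Phases:} Time is divided into phases of $M=2^h$ moments. The first phase has $h=\lceil\log_2n\rceil+12$, and $h$ doubles from each phase to the next. Note that
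\begin{equation}\label{eq:large}
n\le M\quad\text{and}\quad 32h^2\le M.
\end{equation}
The mechanism restarts in each phase. We describe one phase and number its moments $1,\ldots,M$.

{\bf The ledger rule:} This is a softened version of \blike. Let $\phi(x)=\frac14\max\{-1,\min\{1,x\}\}$. Each agent has a ledger $z_i$, with $z_i(0)=0$. For $i\in S_t$, let
\[
q_i(t)=w_t\Big(1+w_t\sum_{k\in S_t}\phi\big(z_k(t-1)-z_i(t-1)\big)\Big).
\]
Let $q_i(t)=0$ for the other agents, and let $z(t)=z(t-1)+q(t)$.

{\bf The tax rule:} This rule penalizes recent bidding at every time scale. A \emph{block} is an interval of moments $\{a2^\ell+1,\ldots,(a+1)2^\ell\}$ in the phase, with $a$ an integer and $1\le\ell\le h$. Each moment lies in $h$ blocks. For $v\in[0,1]^M$, let
\[
\tau[v](t)=\kappa\sum_{\text{blocks }I\ni t}\ln\Big(1+\sum_{r\in I,\ r<t}v_r\Big),\qquad\kappa=\frac1{16h^2}.
\]
The \emph{tax} of agent $i$ is $\tau_i=\tau[v^i]$, where $v^i_r=w_r$ if $i\in S_r$ and $v^i_r=0$ otherwise. For $i\in S_t$, let
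\[
g_i(t)=w_t\Big(1-\tau_i(t)+w_t\sum_{k\in S_t}\tau_k(t)\Big).
\]
Let $g_i(t)=0$ for the other agents.

{\bf Targets:} The target vector is $p(t)=\frac34g(t)+\frac14q(t)$. Each logarithm above is at most $\ln M\le h$, so taxes lie in $[0,1/16]$. Therefore, for $i\in S_t$,
\begin{equation}\label{eq:range}
\tfrac{15}{16}w_t\le g_i(t)\le\tfrac{17}{16}w_t,\qquad\tfrac34w_t\le q_i(t)\le\tfrac54w_t.
\end{equation}
Taxes are fully redistributed and $\phi$ is odd. Hence $g(t)$, $q(t)$ and $p(t)$ are probability distributions on $S_t$ whenever this set is non-empty.

{\bf Tracking:} Let $y_i(t)$ be the number of items among $1,\ldots,t$ won by agent $i$, minus $\sum_{r\le t}p_i(r)$. We use the parameters $Y=500h$, $\eta=1/(2Y)$, $Q=(120n)^2h$ and
\[
H=\min_{D\in\{1,2,\ldots\}}4000\big((2h)^{D+2}+Q^{1/D}h^3\big).
\]

\begin{mymechanism}\em
In each phase, \tlike\ acts as follows.
\begin{enumerate}
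\item Until an alarm is raised, give item $t$ to agent $i$ with probability
\[
\rho_i(t)=p_i(t)\Big(1-\eta\,y_i(t-1)+\eta\sum_kp_k(t)\,y_k(t-1)\Big).
\]
\item After item $t$, raise the alarm if $\|y(t)\|_\infty>Y$, or if some envy, counted on the items of this phase, exceeds $H$.
\item After an alarm, allocate the rest of the phase by a fresh run of \blike.
\end{enumerate}
\end{mymechanism}

In Step 1, $\|y(t-1)\|_\infty\le1/(2\eta)$. So $0\le\rho_i(t)\le2p_i(t)$, and $\rho(t)$ has the same sum as $p(t)$. The mechanism is thus well defined, online and non-wasteful. It treats agents symmetrically. For each item, it uses a number of real operations (including logarithms) that is polynomial in $n$ and $\log m$.

\begin{mytheorem}\label{thm:main}
With $n\ge2$ agents and 0/1 utilities, \tlike\ is strategy-proof and envy-free ex ante. There is an absolute constant $K$ such that, for all integers $m,D\ge1$, the envy of any sincere agent after $m$ items is, in every run, at most
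\[
(K\Lambda)^{D+2}+Kn^{2/D}\Lambda^4,\qquad\text{where }\Lambda=\log_2(2nm).
\]
\end{mytheorem}

We prove the three claims as Theorems~\ref{thm:sure}, \ref{thm:exante} and~\ref{thm:sp}. The mechanism does not depend on $D$. A large constant $D$ gives the bound in the abstract, and $D=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$ gives the bound in Section~\ref{sec:intro}. With $D=5$, the envy is $O(n^{0.48})$, below the barrier of Theorem~\ref{thm:barrier}, for as many as $2^{n^{1/50}}$ items.

\section{Outcomes}\label{sec:outcomes}

\subsection{Necessary Outcomes}

The alarm enforces the envy bound directly.

\begin{mytheorem}\label{thm:sure}
Every run of \tlike\ satisfies the envy bound in Theorem~\ref{thm:main}.
\end{mytheorem}

\begin{proof}
Within a phase, envy is at most $H+1$ up to and including the item that raises the alarm. The run of \blike\ adds at most one. So, for every $D$, a phase contributes $O((2h)^{D+2}+n^{2/D}h^4)$, with an absolute implied constant. Envy adds over phases and these bounds grow geometrically. The current phase has $h\le\max\{\log_2n+13,\,2\log_2m\}\le7\Lambda$. \myqed
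\end{proof}

The real task is to show that the alarm is so rare that it cannot disturb the incentives. From now on, we fix one phase and arbitrary bids in it. We pad an unfinished phase with items that have no bidders.

\subsection{Target Outcomes}\label{sec:target}

Fix agents $i\ne j$ and a moment $T\ge1$. Call an item \emph{common} if both bid for it, \emph{extra} if only $j$ does, and \emph{own} if only $i$ does. For an interval $J$, let $c(J)$ and $d(J)$ be the total weights of its common and its extra items. Let $o$ be the total weight of own items in $[1,T]$. The \emph{advantage} of $i$ over $j$ is
\[
\alpha(T)=\sum_{t\le T,\ i\in S_t}\big(p_i(t)-p_j(t)\big).
\]
We show that it grows when extra items are followed by common ones. For the tax rule, we measure this by
\[
G=\sum_{\text{blocks }I}\ \sum_{\substack{t\in I,\ t\le T\\ t\text{ common}}}w_t\ln\Big(1+\frac{d(I\cap[1,t))}{1+c(I\cap[1,t))}\Big).
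\]
We first record how taxes respond to additional weight.

\begin{mylemma}\label{lem:tax}
Let $v,v'\in[0,1]^M$ with $v\le v'$. Then $\tau[v]\le\tau[v']$ and
\[
\sum_tv_t\big(\tau[v'](t)-\tau[v](t)\big)\le\frac18\sum_r(v'_r-v_r).
\]
Moreover, if $v'_r-v_r\ge1/n$ and $t>r$, then $\tau[v'](t)-\tau[v](t)\ge2M^{-3}$.
\end{mylemma}

\begin{proof}
Monotonicity is clear. Fix a block $I$, and let $a_t$ and $a'_t$ be the sums of $v$ and $v'$ over $I\cap[1,t)$. We have
\[
\frac{a'_t-a_t}{1+a'_t}\le\ln(1+a'_t)-\ln(1+a_t)\le\frac{\sum_{r\in I}(v'_r-v_r)}{1+a_t}.
\]
Since $x\le\log_2(1+x)$ on $[0,1]$, telescoping gives $\sum_{t\in I}v_t/(1+a_t)\le\log_2(1+M)\le2h$. Each $r$ lies in $h$ blocks and $2h^2\kappa=1/8$. This proves the first bound. For the second, the block $[1,M]$ alone contributes at least $\kappa/(nM)$, which is at least $2M^{-3}$ by (\ref{eq:large}). \myqed
\end{proof}

\begin{mylemma}\label{lem:adv}
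We have $\alpha(T)\ge\frac34\kappa G+\frac12o$. Also, there is a moment $x\in[1,T]$ with
\[
\alpha(T)\ge\frac34\kappa G+\frac3{16}\,d([1,x])+\frac{c((x,T])}{8n}-\frac12.
\]
\end{mylemma}

\begin{proof}
Define $\alpha^g$ and $\alpha^q$ as $\alpha$, with $g$ and $q$ in place of $p$. Then $\alpha=\frac34\alpha^g+\frac14\alpha^q$.

Consider the tax rule. Let $v_t=w_t$ on common items and $v_t=0$ elsewhere. On a common item,
\[
g_i(t)-g_j(t)=w_t\big(\tau_j(t)-\tau[v](t)\big)-w_t\big(\tau_i(t)-\tau[v](t)\big).
\]
Over common items up to $T$, the first terms sum to $\kappa G$. The second terms sum to at most $o/8$, by Lemma~\ref{lem:tax} applied to $v$ and $v^i$ truncated at $T$. Own items contribute at least $15o/16$ by (\ref{eq:range}). Hence
\begin{equation}\label{eq:advg}
\alpha^g(T)\ge\kappa G+\tfrac{13}{16}o.
\end{equation}

Consider the ledger rule. By the definition of the ledgers,
\begin{equation}\label{eq:advq}
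\alpha^q(t)=z_i(t)-z_j(t)+\sum_{\text{extra }r\le t}q_j(r).
\end{equation}
Only a common item can decrease $\alpha^q$. On such an item, with $z=z(t-1)$,
\begin{equation}\label{eq:diffq}
q_i(t)-q_j(t)=w_t^2\sum_{k\in S_t}\big(\phi(z_k-z_i)-\phi(z_k-z_j)\big).
\end{equation}
If $z_i\le z_j$, every term is non-negative. If $z_i>z_j$, then (\ref{eq:diffq}) is at least $-(z_i-z_j)/4$. In that case $z_i(t)>z_j(t)$, and $\alpha^q(t)>0$ by (\ref{eq:advq}). By induction, $\alpha^q\ge0$ at all moments. With (\ref{eq:advg}), this proves the first claim.

Let $x$ be the last moment in $[1,T]$ with $z_j(x-1)-z_i(x-1)<1$. It exists because $z(0)=0$. Then $z_j(x)-z_i(x)<2$, so (\ref{eq:advq}) gives $\alpha^q(x)\ge\frac34d([1,x])-2$. For a common item in $(x,T]$, all terms of the sum in (\ref{eq:diffq}) are non-negative, and those for $k=i$ and $k=j$ equal $1/4$. The item therefore adds at least $w_t^2/2\ge w_t/(2n)$ to $\alpha^q$. With (\ref{eq:advg}), this proves the second claim. \myqed
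\end{proof}

The next lemma is the key step. The tracking error of $j$ will be small on every interval of time. Within an interval, the errors on common and on extra items thus nearly cancel, and it suffices to control the lighter kind. We show that a few intervals make the total weight of the lighter kinds comparable to $G$.

\begin{mylemma}\label{lem:cut}
Let $b\ge1$, let $D\ge1$ be an integer and let $N=4(2h)^{D+1}$. Every interval $J\subseteq[1,T]$ with $c(J)\le b^D$ has a partition into at most $N$ intervals $J_1,J_2,\ldots$ such that
\[
\sum_\ell\min\{c(J_\ell),d(J_\ell)\}\le N+3bG.
\]
\end{mylemma}

\begin{proof}
Call blocks and single moments \emph{dyadic}. Any interval is a disjoint union of at most $2h$ dyadic intervals. Decompose $J$ in this way, and process each dyadic interval $I$ as follows.

If $c(I)\le1$, make $I$ a piece of the partition. Otherwise, $I$ is a block and we \emph{split} it. Let $r$ be the last moment in $I$ with $c(I\cap[r,M])\ge c(I)/b$. Make $I^-=I\cap[1,r)$ and $\{r\}$ pieces. The remainder $I\cap(r,M]$ has common weight below $c(I)/b$. Decompose it into at most $2h$ dyadic intervals and process these recursively.

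An interval at recursion depth $k$ has common weight at most $b^{D-k}$, so none is split at depth $D$. We process at most $\sum_{k=0}^D(2h)^{k+1}\le N/2$ intervals and create at most $N$ pieces. Every piece not of the form $I^-$ contributes at most one to the sum.

Consider a split block $I$, and let $\mu=\min\{c(I^-),d(I^-)\}\le c(I)$. For every common $t\ge r$ in $I$, we have $d(I\cap[1,t))\ge\mu$ and $1+c(I\cap[1,t))\le2c(I)$. So the contribution of $I$ to $G$ is at least
\[
\frac{c(I)}b\,\ln\Big(1+\frac\mu{2c(I)}\Big)\ge\frac\mu{3b}.
\]
No block is split twice, and all contributions to $G$ are non-negative. Hence the values $\mu$ sum to at most $3bG$. \myqed
\end{proof}

\subsection{Expected Outcomes}

Let $\sigma$ be the moment after which the alarm is raised, with $\sigma=\infty$ if there is no alarm. Let $\Sigma_t=\mathrm{diag}(p(t))-p(t)p(t)^\top$, and note that $0\preceq\Sigma_t\preceq\mathrm{Id}$. Step 1 uses the distribution $\rho(t)=p(t)-\eta\Sigma_ty(t-1)$.

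For $t\le\sigma$, let $\xi_t$ be the indicator vector of the winner of item $t$, minus $\rho(t)$. For $t>\sigma$, or if the item has no bidders, let $\xi_t=0$. These vectors are martingale differences. Define $\ty(0)=0$ and
\[
\ty(t)=(\mathrm{Id}-\eta\Sigma_t)\,\ty(t-1)+\xi_t.
\]
Then $\ty(t)=y(t)$ for $t\le\sigma$. The matrices $\Sigma_t$ depend only on the bids, so $\EE\,\ty(t)=0$ for all $t$. We write $\Delta\ty(t)=\ty(t)-\ty(t-1)$, and likewise for $y$.

\begin{mylemma}\label{lem:walk}
Fix an agent $j$, a moment $T$ and a function $f:[1,T]\to\{-1,0,1\}$. Let $\mu=\sum_tw_t|f(t)|$. Each of the following bounds fails with probability at most $2M^{-14}$:
\[
|\ty_j(T)|\le Y,\qquad\Big|\sum_{t\le T}f(t)\,\Delta\ty_j(t)\Big|\le15\sqrt{\mu h}+14h.
\]
\end{mylemma}

\begin{proof}
Let $e_j$ be the $j$th unit vector, $f_t=f(t)e_j$ and $\|v\|_t^2=\langle v,\Sigma_tv\rangle$. Given a vector $u_T$, define backwards the deterministic vectors
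\[
\gamma_t=f_t+u_t,\qquad u_{t-1}=u_t-\eta\Sigma_t\gamma_t.
\]
Since $\Delta\ty(t)=\xi_t-\eta\Sigma_t\ty(t-1)$, we have
\[
\langle f_t,\Delta\ty(t)\rangle+\langle u_t,\ty(t)\rangle-\langle u_{t-1},\ty(t-1)\rangle=\langle\gamma_t,\xi_t\rangle.
\]
Summing over $t$ gives
\[
Z:=\langle u_T,\ty(T)\rangle+\sum_{t\le T}f(t)\,\Delta\ty_j(t)=\sum_{t\le T}\langle\gamma_t,\xi_t\rangle.
\]
Using $u_t=\gamma_t-f_t$, $\Sigma_t\preceq\mathrm{Id}$ and $\eta\le1/2$, we obtain
\begin{align*}
\|u_{t-1}\|_2^2&\le\|u_t\|_2^2-2\eta\|\gamma_t\|_t^2+2\eta\langle f_t,\Sigma_t\gamma_t\rangle+\eta^2\|\gamma_t\|_t^2\\
&\le\|u_t\|_2^2+\eta\|f_t\|_t^2-\tfrac\eta2\|\gamma_t\|_t^2.
\end{align*}
Let $V=\|u_T\|_2^2/\eta+\sum_t\|f_t\|_t^2$. It follows that $\sum_t\|\gamma_t\|_t^2\le2V$, and that $\|u_t\|_2^2\le\eta V$ for all $t$.

Now $\|\gamma_t\|_t^2$ is the variance of a coordinate of $\gamma_t$ drawn from $p(t)$. As $\rho(t)\le2p(t)$, the conditional variance of $\langle\gamma_t,\xi_t\rangle$ is at most $2\|\gamma_t\|_t^2$. Also, $|\langle\gamma_t,\xi_t\rangle|\le2\|\gamma_t\|_\infty\le2(1+\sqrt{\eta V})$. We apply (\ref{eq:freedman}) with $v=4V$ and $\ell=10h$. Except with probability $2e^{-10h}\le2M^{-14}$,
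\[
|Z|\le\sqrt{80Vh}+\tfrac{40}3h\big(1+\sqrt{\eta V}\big)\le10\sqrt{Vh}+14h.
\]
For the first bound, take $u_T=e_j$ and $f=0$. Then $V=1000h$ and $|Z|\le331h\le Y$. For the second, take $u_T=0$. Then $V\le\sum_t|f(t)|\,p_j(t)\le2\mu$. \myqed
\end{proof}

\begin{mylemma}\label{lem:close}
For all fixed bids, $\Pr[\sigma<\infty]\le4M^{-11}$. Moreover, $|P_i(t)-p_i(t)|\le M^{-6}$ for every agent $i$ and moment $t$.
\end{mylemma}

\begin{proof}
Let $D$ attain the minimum in the definition of $H$. Let $b=Q^{1/D}$ and $N=4(2h)^{D+1}$, so that $H=2000Nh+4000bh^3$.

Fix $i\ne j$ and $T$. Take $x$ from Lemma~\ref{lem:adv}, and let $d^*=d([1,x])$ and $c^*=c((x,T])$. We partition $[1,T]$ into at most $N+1$ intervals. The first is $[1,x]$. If $c^*>Q$, the only other one is $(x,T]$. If $c^*\le Q$, we partition $(x,T]$ by Lemma~\ref{lem:cut}. Let $\mu$ be the sum of $\min\{c(J),d(J)\}$ over the pieces $J$. Then $\mu\le d^*+c^*$ in the first case and $\mu\le d^*+N+3bG$ in the second.

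If $c^*>Q$, then $15\sqrt{c^*h}\le c^*/(8n)$. By the inequality $a\sqrt s\le\beta s+a^2/(4\beta)$,
\[
15\sqrt{d^*h}\le\tfrac3{16}d^*+300h,\qquad15\sqrt{3bGh}\le\tfrac34\kappa G+3600bh^3.
\]
The square root is subadditive. So, in both cases, Lemma~\ref{lem:adv} gives
\begin{equation}\label{eq:pay}
15\sqrt{\mu h}\le\alpha(T)+301h+15Nh+3600bh^3.
\end{equation}

On a piece with $c(J)\le d(J)$, let $f=1$ on the common items. On every other piece, let $f=-1$ on the extra items. Let $f=0$ elsewhere. Then $\sum_tw_t|f(t)|=\mu$, and $f$ depends only on the bids and on $(i,j,T)$. By a union bound, both bounds of Lemma~\ref{lem:walk} hold for all triples $(i,j,T)$ and their functions $f$, except with probability $4n^2M\cdot M^{-14}\le4M^{-11}$.

Suppose they all hold, and let $T\le\min\{\sigma,M\}$. Then $y=\ty$ up to moment $T$, so $\|y(t)\|_\infty\le Y$ for all $t\le T$. The envy of $i$ for $j$ after item $T$ equals
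\[
-\alpha(T)-y_i(T)+\sum_{\text{common }t\le T}\Delta y_j(t).
\]
The value $y_j$ changes only on common and extra items. Hence the last sum equals $\sum_tf(t)\Delta y_j(t)$ plus the total change of $y_j$ over the pieces with $c(J)>d(J)$. Each such piece adds at most $2Y$. By (\ref{eq:pay}), the envy is at most
\[
-\alpha(T)+(2N+3)Y+15\sqrt{\mu h}+14h\le(1015N+1815)h+3600bh^3\le H.
\]
So no alarm is raised after item $T$. This proves the first claim.

For the second claim, $\EE\,\Delta\ty_i(t)=0$ gives
\[
P_i(t)-p_i(t)=\EE\big[\Delta y_i(t)-\Delta\ty_i(t)\big].
\]
The difference inside is zero unless $t>\sigma$. Each matrix $\mathrm{Id}-\eta\Sigma_t$ has non-negative entries and unit row sums, so $\|\ty\|_\infty\le Y+1$ from moment $\sigma$ on. For $t>\sigma$, we thus have $|\Delta\ty_i(t)|\le2\eta(Y+1)\le2$ and $|\Delta y_i(t)|\le1$. Therefore $|P_i(t)-p_i(t)|\le12M^{-11}\le M^{-6}$. \myqed
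\end{proof}

The actual probabilities differ slightly from the targets. We still obtain exact envy-freeness, because the advantage either vanishes by symmetry or is much larger than this error.

\begin{mytheorem}\label{thm:exante}
With 0/1 utilities, \tlike\ is envy-free ex ante.
\end{mytheorem}

\begin{proof}
It suffices to consider the first $T$ items of one phase. By Lemma~\ref{lem:close}, the expected envy of $i$ for $j$ on these items is at most $-\alpha(T)+2M^{-5}$.

If there is an own item, then $o\ge1/n$. If some common item $t$ follows an extra item, then, with $v$ as in the proof of Lemma~\ref{lem:adv}, Lemma~\ref{lem:tax} gives
\[
\kappa G\ge w_t\big(\tau_j(t)-\tau[v](t)\big)\ge2M^{-4}.
\]
In both cases, $\alpha(T)\ge2M^{-5}$ by Lemma~\ref{lem:adv}. Otherwise, $i$ and $j$ bid identically up to the last item that $i$ bids for. The mechanism is online and symmetric, so the expected envy is zero. \myqed
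\end{proof}

\section{Manipulations}\label{sec:manip}

Fix an agent $i$, the bids of all other agents and the number of items $m$. Suppose that $i$ bids for item $r$. We use primes for the quantities obtained when $i$ drops this one bid. The later gain from doing so is
\[
W=\sum_{r<t\le m}\big(P'_i(t)-P_i(t)\big).
\]

\begin{mylemma}\label{lem:local}
With 0/1 utilities, a non-wasteful online mechanism is strategy-proof if $0\le W\le P_i(r)$ always holds.
\end{mylemma}

\begin{proof}
Let $F(B)$ be the expected number of items that $i$ wins by bidding $B$. The mechanism is online, so $F(B)-F(B\setminus\{r\})=P_i(r)-W$. This lies in $[0,P_i(r)]$. In particular, $F$ is monotone.

Given $B$, drop the bids in $B\setminus L_i$ from the latest to the earliest. When $r$ is dropped, all earlier bids are intact, so $P_i(r)$ still has its value under $B$. The expected utility of bidding $B$ is therefore
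\[
F(B)-\sum_{r\in B\setminus L_i}P_i(r)\le F(B\cap L_i)\le F(L_i).
\]
The right-hand side is the expected utility of sincere bidding. \myqed
\end{proof}

The targets satisfy this condition with room to spare. Dropping a bid has no effect on other phases, so we again work within one phase.

\begin{mylemma}\label{lem:drop}
Let $r\le T\le M$ and $W^p=\sum_{r<t\le T}(p'_i(t)-p_i(t))$. Then
\[
0\le W^p\le p_i(r)-w_r/5.
\]
If some $t\in(r,T]$ has $i\in S_t$ and $|S_t|\ge2$, then $W^p\ge\frac34M^{-4}$.
\end{mylemma}

\begin{proof}
Define $W^g$ and $W^q$ in the same way, and let $s=|S_r|$.

Consider the tax rule. Dropping the bid lowers $v^i_r$ by $w_r$. If $s\ge2$, it raises $v^k_r$ by $1/(s(s-1))$ for each of the other $s-1$ bidders, which is $w_r$ in total. No other entry changes. For $t>r$ with $i\in S_t$,
\[
g'_i(t)-g_i(t)=w_t(1-w_t)\big(\tau_i(t)-\tau'_i(t)\big)+w_t^2\sum_{k\in S_t\setminus\{i\}}\big(\tau'_k(t)-\tau_k(t)\big).
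\]
By Lemma~\ref{lem:tax}, both terms are non-negative and each sums over $t$ to at most $w_r/8$. So $0\le W^g\le w_r/4$. If $|S_t|\ge2$, then $w_t(1-w_t)\ge1/(2n)$, and the same lemma makes the first term at least $M^{-4}$.

Consider the ledger rule. We first show that dropping the bid does not lower any other agent's share of item $r$. Let $s\ge2$, $z=z(r-1)$ and $k\in S_r\setminus\{i\}$. Let $A=\sum_{\ell\in S_r\setminus\{i\}}\phi(z_\ell-z_k)$, so that $|A|\le(s-1)/4$. Then
\begin{align*}
q'_k(r)-q_k(r)&=\frac1{s(s-1)}+A\Big(\frac1{(s-1)^2}-\frac1{s^2}\Big)-\frac{\phi(z_i-z_k)}{s^2}\\
&\ge\frac{1-\frac12-\frac14}{s(s-1)}>0.
\end{align*}
These increases sum to $q_i(r)$. Hence $\|z(r)-z'(r)\|_\infty=q_i(r)$, which also holds when $s=1$.

Every later item applies the same map $z\mapsto z+q$ to both ledger vectors. This map preserves the coordinatewise order, because $\phi$ is non-decreasing with slope at most $1/4$. It also commutes with adding a constant to all coordinates. It therefore cannot increase $\ell_\infty$ distances, and $|z_i(T)-z'_i(T)|\le q_i(r)$. Since $z_i(T)-z'_i(T)=q_i(r)-W^q$, we obtain $0\le W^q\le2q_i(r)$.

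Both lower bounds now follow from $W^p=\frac34W^g+\frac14W^q$. Finally, by (\ref{eq:range}),
\[
p_i(r)-W^p\ge\tfrac34\big(g_i(r)-\tfrac14w_r\big)-\tfrac14q_i(r)\ge\tfrac{33}{64}w_r-\tfrac{20}{64}w_r\ge\tfrac15w_r.
\]
This is the upper bound. \myqed
\end{proof}

\begin{mytheorem}\label{thm:sp}
With 0/1 utilities, \tlike\ is strategy-proof.
\end{mytheorem}

\begin{proof}
We verify the condition of Lemma~\ref{lem:local}. Let $T$ be the last item of the instance in the phase of $r$. If $i$ bids for no item in $(r,T]$ together with another agent, then $W=0$ by non-wastefulness.

Otherwise, we apply Lemma~\ref{lem:close} to both bid profiles and obtain $|W-W^p|\le2M^{-5}$. By Lemma~\ref{lem:drop} and (\ref{eq:large}),
\[
W\ge\tfrac34M^{-4}-2M^{-5}>0,\qquad P_i(r)-W\ge\frac1{5n}-3M^{-5}>0.
\]
So the condition holds in both cases. \myqed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. All three claims hold for every fixed ordering. They therefore also hold when the ordering is drawn from any distribution, independently of the mechanism's coins.

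\section{Related Work and Conclusion}\label{sec:related}

With 0/1 utilities, a non-wasteful online mechanism can rule out manipulation and still guarantee subpolynomial envy in every run. To do so, it must depart from the probabilities of \like. The closest earlier works study \like\ and \blike\ \cite{foodbank,expected} and characterize online mechanisms for general utilities \cite{additive}. Neoh and Teh give further fairness guarantees for \like\ itself \cite{neoh}. Offline, strategy-proofness, efficiency and envy of at most one item are compatible for 0/1 utilities \cite{babaioff,onerule}, but those mechanisms see all items before allocating any.

Another line of work minimizes online envy for general utilities without regard to incentives. Against an adaptive adversary, and hence for guarantees in every run, envy must then grow polynomially with $m$ \cite{benade}. For a fixed sequence, discrepancy methods give bounds that are polylogarithmic in $m$ \cite{als,multicolor}. These bounds hold with high probability and carry a factor $\sqrt n$, and the algorithms may give items to agents who do not want them.

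Several of our tools are borrowed. The ledger rule is a smoothed fractional form of the $(1+\beta)$-choice process \cite{peres}, and its non-expansiveness is an instance of the Crandall--Tartar lemma \cite{crandall}. Step 1 adapts the self-balancing walk of Alweiss, Liu and Sawhney \cite{als}. The energy estimate in Lemma~\ref{lem:walk} follows the analysis of gradient descent for squared loss \cite{cesa}. Absorbing small errors with strict incentives is an idea used by Nissim, Smorodinsky and Tennenholtz \cite{nissim}. Repeating the columns of a matrix of high discrepancy, as in Construction~\ref{con:one}, follows Manurangsi and Meka \cite{meka}. The new ingredients are the tax over all time scales and the proof that, together with the ledger, it pays for the rounding error while remaining strategy-proof.

We prove no lower bound for general strategy-proof mechanisms. We leave open whether the envy can be made polylogarithmic, or even constant, and whether the dependence on $m$ can be removed from our bound. It would also be interesting to obtain subpolynomial envy when agents may adapt their bids to the allocations they observe, a case that Theorem~\ref{thm:sp} does not cover.

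\end{document}
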